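\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\MMS}{MMS}
\DeclareMathOperator{\MXS}{MXS}
\DeclareMathOperator{\RMMS}{RMMS}
\DeclareMathOperator{\NF}{NF}
\DeclareMathOperator{\bulk}{bulk}
\DeclareMathOperator{\poly}{poly}
\newcommand{\sefx}{s^{\mathrm{EFX}}}

\title{\textbf{Pseudopolynomial Algorithms and Hardness\\ for Shares Between MXS, RMMS, and MMS}}
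\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For additive valuations over indivisible goods, the minimum EFX share (MXS), the residual maximin share (RMMS), and the maximin share (MMS) satisfy $\MXS\le\RMMS\le\MMS$. Akrami, Ashuri, and Mehlhorn proved that outputting any number between the first two is weakly NP-hard. They also gave an exact RMMS allocation algorithm whose running time has the number $n$ of agents in the exponent. We ask which of the two intervals in this chain contains a number computable in pseudopolynomial time when $n$ is part of the input. All values are nonnegative integers, and $U$ denotes the total value of the $m$ goods.

First, the lower interval contains such a number, although both of its endpoints are strongly NP-hard. We compute one in $O(mn(U/n+1)^3)$ operations.

Second, the upper interval contains none unless $\mathrm P=\mathrm{NP}$, even under the promise $\RMMS=\MMS$. The same hardness holds for finding an RMMS allocation among identical agents. Both tasks are W[1]-hard in $n$ for unary values, and the Exponential Time Hypothesis excludes time $f(n)\,U^{o(n/\log n)}$. Under that hypothesis, the exponent of the known algorithm is optimal up to a logarithmic factor.

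Finally, deciding whether RMMS reaches a given threshold is $\Pi_2^p$-complete. This holds for every fixed $n\ge3$ with binary values, and for unbounded $n$ with unary values.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $M$ be a set of $m$ indivisible goods, to be divided among $n$ agents with nonnegative additive valuations. A share tells an agent, from her valuation $v$ and the number $n$ alone, how much value she may claim. A share is \emph{feasible} if the claims of all agents can always be met at once. For a share to work as a contract, an agent should also be able to compute it~\cite{BF22}.

\paragraph{Share-based fairness.}
We consider three benchmarks. Partitions may contain empty bundles.

\begin{definition}[Maximin share~\cite{B11}]
The value $\mu=\MMS_n(v;M)$ is the largest $t$ such that $M$ has an $n$-partition with every bundle worth at least $t$.
\end{definition}

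\begin{definition}[Minimum EFX share~\cite{CGRSV23}]
The \emph{EFX score} of a nonempty bundle is $\sefx(B)=v(B)-\min_{g\in B}v(g)$, and $\sefx(\varnothing)=0$. The value $\xi=\MXS_n(v;M)$ is the minimum of $v(B_1)$ over the $n$-partitions $(B_1,\ldots,B_n)$ of $M$ with $\sefx(B_j)\le v(B_1)$ for all $j$.
\end{definition}

\begin{definition}[Residual maximin share~\cite{F25,AFMMR26}]
For $0\le k<n$, a threshold $t$ \emph{survives $k$ deletions} if, whenever $k$ disjoint bundles of value below $t$ are deleted, the remaining goods have an $(n-k)$-partition with every bundle worth at least $t$. It is \emph{residual self-feasible} if it survives $k$ deletions for all $0\le k<n$. The value $\rho=\RMMS_n(v;M)$ is the largest such threshold.
\end{definition}

Together with the AnyPrice share (APS) $\tau$ of Babaioff, Ezra, and Feige~\cite{BEF21}, these values form the chain
\[
\boxed{\ \xi\ \le\ \rho\ \le\ \mu\ \le\ \tau.\ }
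\]
MMS is not feasible. RMMS is feasible, even together with envy-freeness up to one less-preferred good (EFL)~\cite{F25}.

\paragraph{Numbers between shares.}
An allocation algorithm rarely needs the exact value of a share. It is enough to know a number that is large enough to imply the desired guarantee and small enough to be attainable. Akrami, Ashuri, and Mehlhorn~\cite{AAM26} compute such a number between $\frac{2n}{3n-1}\tau$ and $\rho$ in polynomial time. It comes with a \emph{residual splitter}, that is, an algorithm that finds the partition promised after any admissible deletions. They then show that producing a number in $[\xi,\rho]$ is weakly NP-hard.

Their pseudopolynomial results have an unexplained asymmetry. An exact MXS and EFL allocation takes $(U+1)\poly(n,m,\ell)$ time, where $U$ is the largest total value of an agent and $\ell$ is the encoding length. An exact RMMS and EFL allocation takes $\poly(n,m,U,\ell)(U+1)^{n-1}$ time. The second algorithm computes optimal maximin partitions, although, as they remark, it only needs partitions that reach RMMS. Such a partition is promised to exist in a very robust sense, and one might hope that this makes it easier to find. The known weak NP-hardness of RMMS~\cite[Proposition~21]{F25} does not exclude this. We therefore ask:

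\begin{quote}
\emph{Which intervals of the chain contain a number that can be computed in pseudopolynomial time, when the number of agents is part of the input?}
\end{quote}

For $[\mu,\tau]$ the answer is known, because APS itself has a pseudopolynomial algorithm~\cite{BEF21}. We settle the other two intervals, and their answers differ.

\subsection{Main Results}

From now on, valuations are additive with nonnegative integer values, and $U=v(M)$.

\begin{theorem}[A pseudopolynomial floor between MXS and RMMS]\label{thm:floor}
For every $n$, an integer $\varphi(v,n)$ with
\[
\MXS_n(v;M)\le\varphi(v,n)\le\RMMS_n(v;M)
\]
can be computed in $O(mn(U/n+1)^3)$ arithmetic operations. It has a residual splitter that runs in $\poly(n,m,U)$ time.
\end{theorem}

Neither endpoint can play this role unless $\mathrm P=\mathrm{NP}$. For MXS this is Proposition~\ref{prop:mxs}. For RMMS it follows from the next theorem, which excludes the entire upper interval.

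\begin{theorem}[Hardness between RMMS and MMS]\label{thm:upper}
Let the input be $n$ and a positive integer additive valuation $v$, with the promise $\RMMS_n(v;M)=\MMS_n(v;M)$. Consider either of the following tasks:
\begin{enumerate}[label=(\roman*)]
\item output a number between $\RMMS_n(v;M)$ and $\MMS_n(v;M)$;
\item output an RMMS allocation for $n$ agents who all have valuation $v$.
\end{enumerate}
The task cannot be solved in $\poly(n,U)$ time unless $\mathrm P=\mathrm{NP}$. For any computable $f$, it cannot be solved in $f(n)\poly(U)$ time unless $\mathrm{FPT}=\mathrm{W[1]}$, or in $f(n)\,U^{o(n/\log n)}$ time unless the Exponential Time Hypothesis (ETH) fails.
\end{theorem}

Under ETH, the exponent of the RMMS algorithm of~\cite{AAM26} is thus optimal up to a factor $O(\log n)$, even if EFL is dropped. Every feasible share is at most MMS, as one sees from identical agents. Hence, if $\mathrm P\ne\mathrm{NP}$, the two theorems separate the benchmarks: \emph{some feasible share computable in pseudopolynomial time dominates MXS, and none dominates RMMS.} Taking $\varepsilon=1/(2U)$ also shows that, if $\mathrm P\ne\mathrm{NP}$, no algorithm finds $(1-\varepsilon)$-RMMS allocations in time polynomial in the input length and $1/\varepsilon$.

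The same constructions determine the complexity of RMMS itself.

\begin{theorem}[RMMS is complete for the second level]\label{thm:pi}
Given $n$, a positive integer additive valuation $v$, and an integer $t$, deciding whether $\RMMS_n(v;M)\ge t$ is $\Pi_2^p$-complete in each of the following settings:
\begin{enumerate}[label=(\alph*)]
\item $n\ge3$ is fixed and values are encoded in binary;
\item $n$ is part of the input and values are encoded in unary.
\end{enumerate}
\end{theorem}

The restrictions cannot be combined unless $\mathrm P=\mathrm{NP}$, and two agents do not suffice unless $\mathrm{NP}=\mathrm{coNP}$ (Remark~\ref{rem:sharp}). A lower bound on MMS is certified by a partition, and so is an upper bound on MXS. By Theorem~\ref{thm:pi}, unless $\mathrm{NP}=\mathrm{coNP}$, neither lower nor upper bounds on RMMS always have short, efficiently checkable certificates.

\begin{table}[t]
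\centering\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}p{0.24\linewidth}>{\raggedright\arraybackslash}X@{}}
\toprule
Task & Earlier hardness & This paper\\
\midrule
A number in $[\MXS,\RMMS]$ & weakly NP-hard~\cite{AAM26} & pseudopolynomial for arbitrary $n$\\[3pt]
A number in $[\RMMS,\MMS]$ & weakly NP-hard ($n=2$) & strongly NP-hard; W[1]-hard in $n$ for unary values\\[3pt]
An RMMS allocation & weakly NP-hard~\cite{F25} & strongly NP-hard; no $f(n)U^{o(n/\log n)}$ time under ETH\\[3pt]
Is $\RMMS\ge t$? & weakly NP-hard~\cite{F25} & $\Pi_2^p$-complete (fixed $n\ge3$, binary; or arbitrary $n$, unary)\\
\bottomrule
\end{tabularx}
\caption{Results for integer additive valuations.}
\end{table}

\subsection{Technical overview}

\paragraph{A relaxation that a dynamic program can search.}
A threshold fails when the goods split into a part that can be packed into cheap bundles and a part that cannot be divided into enough valuable ones. Each half is a hard partition problem. We replace the first by a bound on total value, and the second by the failure of a next-fit scan. The relaxed obstruction still yields an upper bound on MXS, because a bound on the EFX score allows a bundle to overflow by its smallest good. Next fit keeps only one bundle open, so all relaxed obstructions can be searched with a constant number of counters.

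\paragraph{Making deletions harmless.}
The usual reductions for MMS do not apply to RMMS. A single cheap bundle may take goods from many bundles of the intended solution, and then even a yes-instance fails. We build instances in which deletions help the divider.

The first step lets the relevant goods carry signed \emph{charges} and surrounds them with interchangeable fillers. If a deleted bundle has the wrong composition or nonzero charge, one remaining bundle can absorb all relevant goods. What is left is a packing problem in which an adversary may only overfill bins with sets of charge zero.

The second step is a parity gadget. We add large bins of odd capacity, each filled by a set that cannot be split into smaller sets of charge zero. Two such sets of opposite type can be recombined into many sets of even size. This makes room for the whole hard instance in one bin, where it need not be solved. It also wastes one unit in each of two odd bins. Initially no waste is affordable, so the hard instance must be solved. We show that every overfilling pays for the waste needed to avoid it. The gadget turns $q$ bins into $5q+2$ agents.

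\paragraph{Adding a universal quantifier.}
On a finer scale we permit selected overfillings that are too small to activate the gadget. They encode the universal variables of a formula. For binary values, the first step alone suffices, and it needs only three agents.

\paragraph{Organization.}
Section~\ref{sec:floor} proves Theorem~\ref{thm:floor}. Section~\ref{sec:lift} passes from charged packings to valuations. Section~\ref{sec:parity} develops the parity gadget and proves Theorem~\ref{thm:upper}. Section~\ref{sec:pi} proves Theorem~\ref{thm:pi}.

\subsection{Further related work}

\emph{Residual shares.}
Feige~\cite{F25} introduced RMMS; see also the merged paper~\cite{AFMMR26}. Whether evaluating RMMS is strongly NP-hard is the evident question left by his weak hardness result, and we claim no credit for asking it. The interval problem for $[\xi,\rho]$ is due to~\cite{AAM26}. From that paper we also take two ideas: proving hardness on instances whose endpoints coincide, and turning a failed greedy division into an upper bound on MXS. Qin~\cite{Q26} studies extremal and structural properties of RMMS.

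\emph{Complexity of other shares.}
Computing MXS is NP-hard for two agents~\cite{CGRSV23}. Gupta and Seetharaman~\cite{GS26} prove that deciding the existence of an MMS allocation is $\Delta_2^p$-complete for additive valuations. For RMMS, existence is guaranteed, yet recognizing a solution is $\Sigma_2^p$-complete (Corollary~\ref{cor:verify}). Our lower bounds do not concern fixed accuracy. Indeed, for fixed $\varepsilon$ and sufficiently many agents, Lin et al.~\cite{LLTWZ26} compute $(1-\varepsilon)$-MMS allocations in polynomial time.

\emph{Packing and covering.}
The next-fit rule for bin covering goes back to Assmann et al.~\cite{AJKL84}. Partitions with bounded EFX scores are a form of ordered open-end bin packing~\cite{YL03}. Our parameterized bounds start from the hardness of unary bin packing, due to Jansen et al.~\cite{JKMS13}. Gr\"une and Wulf~\cite{GW23} give a general method for proving that robust optimization problems are complete for higher levels of the polynomial hierarchy. In such problems the input specifies what the adversary may attack, whereas RMMS allows every bundle below the threshold. Large additive constants, digit encodings, and the variable and clause gadgets in Section~\ref{sec:pi} are standard devices~\cite{GJ79}.

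\section{Preliminaries}\label{sec:prelim}

If $t$ survives $k$ deletions, so does every smaller threshold. Hence $\rho\ge t$ exactly when $t$ is residual self-feasible. Likewise, $\mu\ge t$ exactly when $t$ survives zero deletions. In particular, $\rho\le\mu\le U/n$. Every function on goods or items is extended additively to sets.

\paragraph{Source problems.}
We use three published results.
\begin{itemize}
\item \textsc{Unary Bin Packing} asks whether given positive integers fit into $q$ bins of capacity $T$, with all numbers in unary. It is NP-complete~\cite{GJ79}. It is W[1]-hard with parameter $q$, and under ETH it has no $f(q)\,|I|^{o(q/\log q)}$-time algorithm, where $|I|$ is the input length~\cite{JKMS13}.
\item \textsc{Numerical 3-Dimensional Matching} has as input three lists of $q$ positive integers with overall sum $qT$. It asks whether they can be matched into $q$ triples of sum $T$, each with one entry from every list. It is strongly NP-complete~\cite{GJ79}.
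\item $\forall\exists$\textsc{3-SAT} has as input a 3-CNF formula whose variables are marked universal or existential. It asks whether every assignment to the universal variables extends to a satisfying assignment. It is $\Pi_2^p$-complete~\cite{S76,W76}. We assume that some variable is universal, that every variable occurs, and that every clause has exactly three literal occurrences, with repetitions allowed.
\end{itemize}

\paragraph{Vectors as integers.}
We encode an integer vector $(y_0,\ldots,y_d)$ as $\sum_jy_jR^j$. If all $|y_j|<R$, the code is zero only for the zero vector. Whenever we give a construction in terms of vectors, $R$ is one more than the sum of the absolute values of all entries in it. The encoding then preserves which subsets sum to zero or to a given target. For constant $d$, the codes are polynomially bounded in $R$.

\section{A residual floor from next fit}\label{sec:floor}

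This section defines $\varphi(v,n)$, places it between MXS and RMMS, and computes it. We then show that MXS itself is strongly NP-hard.

\subsection{Next-fit witnesses}

Let $M_+$ be the set of goods of positive value, listed in a fixed nonincreasing order of value. For $S\subseteq M_+$ and an integer $b\ge0$, the routine $\NF_b(S)$ scans $S$ in this order. It puts each good into the open bundle, opening one if necessary, and closes that bundle as soon as its value exceeds $b$. Let $\nu_b(S)$ be the number of bundles opened.

\begin{lemma}[Next-fit scores]\label{lem:nf}
Every bundle of $\NF_b(S)$ has EFX score at most $b$, and every bundle except possibly the last has value above $b$. If $v(S)\le kb$ for an integer $k\ge0$, then $\nu_b(S)\le k$.
\end{lemma}

\begin{proof}
The last good of a bundle is a least valuable one, and the bundle was worth at most $b$ before that good arrived. Only the last bundle can remain open. If $\nu_b(S)\ge k+1$, then $S$ contains $k$ closed bundles and a further good of positive value, so $v(S)>kb$.
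\end{proof}

\begin{definition}[Next-fit floor]
A \emph{witness} is a tuple $(B,D,F,k)$, where $(B,D,F)$ partitions $M_+$, $k\ge0$ is an integer, and
\begin{equation}\label{eq:witness}
v(D)\le k\,v(B),\qquad \nu_{v(B)}(F)\le n-1-k.
\end{equation}
Its \emph{value} is $v(B)$. The \emph{next-fit floor} $\varphi=\varphi(v,n)$ is the least value of a witness.
\end{definition}

The tuple $(M_+,\varnothing,\varnothing,0)$ is a witness, so $\varphi$ is well defined.

\begin{lemma}[The floor dominates MXS]\label{lem:lower}
We have $\xi\le\varphi$.
\end{lemma}

\begin{proof}
Take a witness of value $\varphi$. By Lemma~\ref{lem:nf}, $\NF_\varphi(D)$ and $\NF_\varphi(F)$ together have at most $n-1$ bundles, each with EFX score at most $\varphi$. Add the goods of value zero to $B$, and pad with empty bundles. The result is an $n$-partition of $M$ in which no score exceeds $v(B)=\varphi$.
\end{proof}

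\subsection{A residual splitter and a dynamic program}

\begin{lemma}[Residual splitting]\label{lem:split}
Given $\varphi$ and $k<n$ disjoint bundles $D_1,\ldots,D_k$ of value below $\varphi$, at most $\varphi+1$ runs of next fit divide the remaining goods into $n-k$ bundles of value at least $\varphi$. In particular, $\varphi\le\rho$.
\end{lemma}

\begin{proof}
Goods of value zero can be ignored. Put $q=n-k$, $D=\bigcup_jD_j$, and $F=M_+\setminus D$.

We first find a $q$-partition of $F$ whose minimum value is at least every $v(D_j)$. For $k=0$, any partition will do. For $k\ge1$, let $D_1$ be a most valuable deleted bundle and put $b=v(D_1)<\varphi$. The tuple $(D_1,D\setminus D_1,F,k-1)$ satisfies the first condition in~\eqref{eq:witness}, but it is not a witness, since $b<\varphi$. Therefore $\nu_b(F)\ge q+1$. The first $q$ bundles of $\NF_b(F)$ have value above $b$, and we append the other goods to one of them.

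Now let $B$ be a least valuable bundle of the current partition, and suppose that $b=v(B)<\varphi$. The tuple $(B,D,F\setminus B,k)$ again satisfies the first condition in~\eqref{eq:witness} without being a witness. Therefore $\nu_b(F\setminus B)\ge q$. Keep the first $q-1$ bundles of $\NF_b(F\setminus B)$, and add all later goods to $B$. At least one good is added, so all $q$ new bundles have value above $b$.

Each repetition raises the integer minimum. After at most $\varphi$ repetitions, it is at least $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
By Lemmas~\ref{lem:lower} and~\ref{lem:split}, it remains to compute $\varphi$, and we know that $\varphi\le U/n$. For each $b\in\{0,\ldots,\lfloor U/n\rfloor\}$, we test whether a witness of value $b$ exists.

Scan $M_+$ in the fixed order, sending each good to $B$, $D$, or $F$. A state $(x,\nu,y)$ records the current value $x\le b$ of $B$, the number $\nu\le n-1$ of bundles opened so far by $\NF_b(F)$, and the value $y\le b$ of its open bundle. Here $y=0$ means that no bundle is open. The state and the choice for the next good determine the next state, and we discard transitions that violate $x\le b$ or $\nu\le n-1$. For each reachable state, store the least possible value of $D$.

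A witness of value $b$ exists exactly when some final state $(b,\nu,y)$ stores a value at most $(n-1-\nu)b$. There are at most $n(b+1)^2$ states per good and three transitions per state. Summing over $b$ gives the claimed bound.
\end{proof}

\subsection{The lower endpoint is strongly NP-hard}

\begin{proposition}[Exact MXS]\label{prop:mxs}
When $n$ is part of the input, computing $\MXS_n(v;M)$ is strongly NP-hard.
\end{proposition}

\begin{proof}
Take an instance $(x_j),(y_j),(z_j)$, $j\in[q]$, of \textsc{Numerical 3-Dimensional Matching} with target $T$. Put $n=q+1$, $C=17T$, and $b=2(3C+16T)$. For each $j$, create two \emph{small} goods of value $2(C+x_j)$, a \emph{medium} good of value $2(C+3T+y_j)$, and a \emph{large} good of value $2(C+12T+z_j)$. Call these $4q$ goods \emph{ordinary}, and add a \emph{marker} of value $b+1$.

The following sets are worth more than $b+1$: any four ordinary goods; any three that include two large goods; and one large good with two medium goods. A small, a medium, and a large good are worth at most $b+1$ exactly when their source numbers sum to at most $T$.

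Given a matching, form one bundle from each triple, using both copies of its small good. Each bundle has score $b$. Taking the marker as $B_1$ shows that $\xi\le b+1$.

Conversely, suppose that $\xi\le b+1$, as shown by a partition $(B_1,\ldots,B_n)$. Then $B_1$ has at most three ordinary goods, and every other bundle has at most four. If the marker is not in $B_1$, then $v(B_1)\le b$ by parity, so the marker is alone in its bundle. This leaves room for only $3+4(q-1)<4q$ ordinary goods. Hence $B_1$ consists of the marker, and every other bundle has exactly four ordinary goods, any three of which are worth at most $b+1$.

Each of these $q$ bundles has at most one large good, and so exactly one. It then has at most one medium good, and so exactly one. Write its source numbers as $x\le x'$, $y$, and $z$. We have $x'+y+z\le T$, while the numbers $(x+x')/2+y+z$ sum to $qT$ over the bundles. Thus $x=x'$ and $x+y+z=T$ in every bundle, which gives a matching.
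\end{proof}

\section{From charged packings to valuations}\label{sec:lift}

All our RMMS reductions pass through the following problem. Its adversary is much more restricted than the one in the definition of RMMS.

\begin{definition}[Charged packing]
A \emph{charged packing instance} has a nonempty set $X$ of items and $n$ bins with integer capacities $c_1,\ldots,c_n\ge0$. Each item $x$ has an integer \emph{charge} $\chi(x)$ and an integer \emph{size} $\sigma(x)\ge0$. We require
\[
\chi(X)=0,\qquad \sigma(X)=\sum_{i=1}^nc_i.
\]
A set of charge zero is \emph{neutral}. An \emph{overload} of a set $J\subsetneq[n]$ of bins is a family $(Y_j)_{j\in J}$ of disjoint neutral sets with $\sigma(Y_j)>c_j$. It is \emph{repairable} if the remaining items can be partitioned into neutral sets $(Y_i)_{i\notin J}$ with $\sigma(Y_i)\le c_i$. We allow $J=\varnothing$.
\end{definition}

\begin{lemma}[Lifting]\label{lem:lift}
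From a charged packing instance with $n$ bins, one can construct in polynomial time a positive integer additive valuation $v$ and an integer $t$ with $v(M)=nt$ such that, for every $0\le k<n$,
\[
t\text{ survives $k$ deletions}
\quad\Longleftrightarrow\quad
\text{every overload of $k$ bins is repairable}.
\]
The value $v(M)$ is polynomially bounded in $n$, $|X|$, $\sigma(X)$, and $\sum_x|\chi(x)|$.
\end{lemma}

\begin{proof}
Put $r=|X|$ and $K=\sigma(X)+1$. The goods are $n$ \emph{anchors}, one for each bin, and $2rn$ \emph{small goods}. The small goods are the items of $X$ and $2rn-r$ \emph{fillers}. Define an offset $\delta$, equal to $c_i$ on anchor $i$, to $K\chi(x)-\sigma(x)$ on item $x$, and to zero on fillers. Put $C=1+\sum_g|\delta(g)|$ and
\[
v(g)=\begin{cases}(2r+1)C+\delta(g),&g\text{ is an anchor},\\ 2C+\delta(g),&g\text{ is small},\end{cases}
\qquad t=(6r+1)C.
\]
The offsets sum to zero, so $v(M)=nt$. The bound on $v(M)$ is immediate.

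\paragraph{Bundle values.}
A bundle $B$ with $j$ anchors and $f$ small goods has \emph{type} $(j,f)$ and \emph{level} $(2r+1)j+2f-(6r+1)$. The difference $v(B)-t$ is $C$ times the level, plus $\delta(B)$. Since $|\delta(B)|<C$, a nonzero level determines the sign of this difference. The types
\begin{equation}\label{eq:types}
(0,3r+1),\qquad(1,2r+1),\qquad(2,r),\qquad(3,0)
\end{equation}
have positive level. The only type of level zero is $(1,2r)$, which we call \emph{regular}. A regular bundle with anchor $i$ and item set $Y$ satisfies
\begin{equation}\label{eq:regular}
v(B)-t=K\chi(Y)+c_i-\sigma(Y),\qquad |c_i-\sigma(Y)|<K.
\end{equation}
In particular, an anchor with $2r$ fillers is worth at least $t$.

\paragraph{From partitions to repairs.}
Suppose that $t$ survives $k$ deletions, and take an overload of $k$ bins. Complete each $Y_j$ to a regular bundle with anchor $j$ and fillers; there are more than $2rk$ fillers. By~\eqref{eq:regular}, these bundles have value below $t$. Delete them and divide the rest into $n-k$ bundles of value at least $t$.

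The levels of the new bundles are nonnegative and sum to zero, so all of them are regular. By~\eqref{eq:regular}, their charges are nonnegative. The charges also sum to zero, so they all vanish. Now~\eqref{eq:regular} shows that each item set fits into the bin of its anchor. This is a repair.

\paragraph{From repairs to partitions.}
Suppose that every overload of $k$ bins is repairable, and delete $k$ disjoint bundles of value below $t$. By~\eqref{eq:types}, a deleted bundle of type $(j,f)$ has $j\le2$ and $rj+f\le3r$, and the latter inequality is strict if $j=2$. Put $n'=n-k$, and let $a$ anchors and $f'$ small goods remain. Then
\begin{equation}\label{eq:count}
f'=(3n'-a)r+z,\qquad z\ge\max\{0,n'-a\},
\end{equation}
where $z$ is the sum of $3r-rj-f$ over the deleted bundles. Indeed, $z$ is at least the number of deleted bundles with two anchors, and that number is at least $(n-a)-k=n'-a$.

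In each of the first three cases below, we form $n'$ bundles of prescribed types. One of them has positive level and at least $r$ small goods. It receives all remaining items of $X$, so every regular bundle consists of an anchor and fillers. Equation~\eqref{eq:count} shows that there are enough small goods. Unused goods are appended arbitrarily.

\emph{Case 1: $a>n'$.} If $a\ge3n'$, simply give three anchors to each bundle. Otherwise distribute the anchors as evenly as possible, and give $(3-j)r$ small goods to a bundle with $j$ anchors. Every bundle has one, two, or three anchors, and some bundle has exactly two. That bundle takes the items.

\emph{Case 2: $a<n'$.} Form $a$ regular bundles and $n'-a$ bundles of type $(0,3r+1)$. One of the latter takes the items.

\emph{Case 3: $a=n'$ and $z\ge1$.} Form $n'-1$ regular bundles and one bundle of type $(1,2r+1)$, which takes the items.

\emph{Case 4: $a=n'$ and $z=0$.} No deleted bundle has two anchors, and $k$ anchors were deleted. Hence every deleted bundle has one anchor and, since $z=0$, is regular. By~\eqref{eq:regular}, its charge is at most zero. If one of these charges is negative, the remaining items have positive total charge. Put them all into one regular bundle, which is then worth more than $t$, and give only fillers to the other anchors. Otherwise the deleted item sets are neutral and form an overload of $k$ bins. Take a repair, and complete each of its sets to a regular bundle with the corresponding anchor and fillers. By~\eqref{eq:regular}, each is worth at least $t$.
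\end{proof}

\section{Hardness between RMMS and MMS}\label{sec:parity}

We now embed exact bin packing into charged packing. The embedding also carries a secondary cost, called a toll, which is zero throughout the proof of Theorem~\ref{thm:upper} and is used in Section~\ref{sec:unary}.

\begin{definition}[Filling instance]
A \emph{filling instance} has $q\ge1$ \emph{slots} and a set of \emph{pieces}. Slot $i$ has an integer target $T_i>0$ and an integer allowance $b_i\ge0$. Each piece has a positive integer weight and a nonnegative integer toll. The total weight is $\sum_iT_i$, and the total toll is $\sum_ib_i$.

A \emph{filling} of slot $i$ is a set of pieces of weight exactly $T_i$. It is \emph{cheap} if its toll is at most $b_i$, and \emph{expensive} otherwise. A family of disjoint expensive fillings of distinct slots \emph{extends} if the other pieces can be partitioned into cheap fillings of the other slots.
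\end{definition}

\begin{proposition}[Embedding]\label{prop:embed}
From a filling instance with $q$ slots, one can construct a positive integer additive valuation $v$ and an integer $t$ such that, for $n=5q+2$:
\begin{enumerate}[label=(\alph*)]
\item $\mu\ge t$ if and only if the empty family extends;
\item $\rho\ge t$ if and only if every family of disjoint expensive fillings of distinct slots extends, including the empty family;
\item if there is no expensive filling, then $\rho=\mu$.
\end{enumerate}
The construction time and $v(M)$ are polynomially bounded in the total weight and the total toll.
\end{proposition}

\subsection{The parity gadget}

Put
\[
G=2q+1,\qquad Z=G^2+G,\qquad L=Z+G,\qquad E=Z+L=2Z+2q+1,\qquad\Lambda=1+\sum_ib_i.
\]
Note that $E$ is odd. Charges are two-dimensional vectors, encoded as in Section~\ref{sec:prelim}. Each item has a \emph{bulk} and a \emph{correction} $\theta$, and its size is $\sigma=\Lambda\cdot\bulk+\theta$. The items are as follows.
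\begin{center}
\begin{tabular}{@{}llccc@{}}
\toprule
Item & Number & Charge & Bulk & Correction\\
\midrule
piece of weight $w$ & one per piece & $(w,0)$ & $0$ & its toll\\
\emph{head} of slot $i$ & one per slot & $(-T_i,0)$ & $2$ & $-b_i$\\
\emph{heavy} item & $G$ of each sign & $(0,\pm L)$ & $Z$ & $0$\\
\emph{light} item & $GL$ of each sign & $(0,\pm1)$ & $1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
There are $q$ \emph{small bins} of capacity $2\Lambda$ and $2G$ \emph{large bins} of capacity $E\Lambda$. We call $2$ and $E$ their \emph{bulk capacities}. Sizes are nonnegative, charges and corrections sum to zero, and the total bulk is $2q+2GE$. This is therefore a charged packing instance with $n=5q+2$ bins.

Every set $Y$ has $|\theta(Y)|<\Lambda$. Hence a set that fits into a bin has bulk at most the bulk capacity, and a set that overloads a bin has bulk at least the bulk capacity. In the latter case we call the difference the \emph{excess} of that bin.

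Three kinds of neutral sets will be used. A \emph{star} is one heavy item with $L$ light items of the opposite sign; its bulk is $E$. A \emph{heavy pair} consists of two heavy items of opposite signs, and a \emph{light pair} of two light items of opposite signs.

\begin{lemma}[Neutral sets]\label{lem:neutral}
Let $Y$ be neutral.
\begin{enumerate}[label=(\alph*)]
\item The bulk of $Y$ has the same parity as the number of heavy items in $Y$.
\item If $\bulk(Y)=E$, then $Y$ is a star.
\item If $\bulk(Y)=2$, then $Y$ is a light pair, or a head together with a filling of its slot.
\end{enumerate}
Consequently, an overloaded bin of excess zero is small and holds a head with an expensive filling.
\end{lemma}

\begin{proof}
Let $Y$ have $p$ positive and $p'$ negative heavy items. Neutrality in the second coordinate gives
\begin{equation}\label{eq:lights}
\#\{\text{negative light items}\}-\#\{\text{positive light items}\}=L(p-p').
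\end{equation}
Thus $\bulk(Y)\equiv(Z+L)(p+p')\equiv p+p'\pmod2$, which is (a).

If $\bulk(Y)=E$, then $p\ne p'$ by (a), so $Y$ contains a star by~\eqref{eq:lights}. The star accounts for the entire bulk. A neutral set without a head has no piece, because weights are positive. This proves (b). A set of bulk two has no heavy item, and it has either one head or two light items. Neutrality then gives (c).

Finally, a set that overloads a bin with excess zero has positive correction. Stars and light pairs have correction zero. A head with a filling has positive correction exactly when the filling is expensive.
\end{proof}

\subsection{Positive excess pays for a repair}

The next lemma is the central step. It holds for every filling instance, whether or not that instance has a solution.

\begin{lemma}[Unconditional repair]\label{lem:repair}
Every overload with total excess $s\ge1$ is repairable.
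\end{lemma}

\begin{proof}
Let $g$ large bins and $q'$ small bins remain. The remaining items form a neutral set of bulk
\begin{equation}\label{eq:bulk}
gE+2q'-s.
\end{equation}
Let $p$ positive and $p'$ negative heavy items remain; by symmetry, assume $p\ge p'$. The remaining heads and pieces form a neutral set, which we call the \emph{block}. Its bulk is $2h$ for some $h\le q$. We will put the entire block into one large bin. Define
\[
e=g-p-p'=\#\{\text{removed heavy items}\}-\#\{\text{overloaded large bins}\}.
\]

\paragraph{Step 1: $|e|\le s$, $e\equiv s\pmod2$, and $p\le g$.}
By Lemma~\ref{lem:neutral}, every overloaded large bin has excess at least one. At most $s$ large bins are therefore overloaded, and $-e\le s$.

For the opposite bound, consider an overloaded bin with $j$ heavy items. If it is small, its excess is at least $\max\{0,jZ-2\}\ge j$. If it is large, its excess is at least $j-1$. This is clear for $j\le2$, and for $j\ge3$ it follows from $Z\ge G+2$, since
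\[
jZ-E=(j-2)Z-G\ge2(j-2)\ge j-1.
\]
Summing over the overloaded bins gives $e\le s$.

Lemma~\ref{lem:neutral}(a) and~\eqref{eq:bulk} give $g-s\equiv p+p'\pmod2$, that is, $e\equiv s\pmod 2$.

By~\eqref{eq:lights}, the remaining bulk is at least
\begin{equation}\label{eq:minbulk}
Z(p+p')+L(p-p')\ge2Zp.
\end{equation}
By~\eqref{eq:bulk} and $g\le2G$, it is at most $2Zg+2G^2+2q<2Z(g+1)$. Hence $p\le g$.

\paragraph{Step 2: choosing the stars.}
Put
\[
u=\min\{p',(s-e)/2\},\qquad o=p+p'-2u,\qquad d=g-o=e+2u.
\]
By Step~1, $u$ is a nonnegative integer. We will form $u$ heavy pairs and $o$ stars, leaving $d$ large bins without a star. We claim that
\begin{equation}\label{eq:d}
\max\{1,u\}\le d\le s.
\end{equation}
The upper bound follows from $u\le(s-e)/2$. If $u=(s-e)/2$, then $d=s\ge1$, and $u\le s$ because $-e\le s$.

Otherwise $u=p'$, and $d=(g-p)+p'\ge u$. Suppose that $d=0$. Then $p'=0$, $p=g$, and $e=0$. All $G$ negative heavy items were removed, so at least $G$ large bins are overloaded and $s\ge G=2q+1$. But the left side of~\eqref{eq:minbulk} now equals $gE$, so~\eqref{eq:bulk} gives $s\le2q'\le2q$. This contradiction proves~\eqref{eq:d}.

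\paragraph{Step 3: packing.}
Reserve $o$ large bins for the stars. Treat each of the other $d$ large bins as having the even bulk capacity $E-1=2Z+2q$. By~\eqref{eq:d}, we can put the $u$ heavy pairs into distinct bins among these $d$, and the block into any one of the $d$. The block fits even beside a heavy pair.

Each of these $d$ bins, and each remaining small bin, now has a nonnegative even amount of free bulk. The total free bulk is
\[
\Gamma=d(E-1)+2q'-2Zu-2h\ge0.
\]
The stars require $L(p-u)$ negative and $L(p'-u)$ positive light items. By~\eqref{eq:lights}, supply minus requirement is the same number $\lambda$ for both signs. Subtracting the stars, the heavy pairs, and the block from~\eqref{eq:bulk} gives
\[
2\lambda=gE+2q'-s-oE-2Zu-2h=\Gamma+d-s\le\Gamma.
\]
Moreover, $\lambda\ge0$. If $u=(s-e)/2$, this holds because $d=s$. If $u=p'$, it holds because no positive light item is required. Thus the stars can be formed, and the other light items form $\lambda$ light pairs, which fit into the free bulk.

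Every bin now holds a neutral set within its bulk capacity. The bin with the block has bulk at most $E-1$ and correction below $\Lambda$, so its size is below $E\Lambda$. All other bins have correction zero. This is a repair.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Apply Lemma~\ref{lem:lift} to the gadget. Charges have two coordinates, so all numbers are polynomially bounded as claimed.

By Lemma~\ref{lem:repair}, only overloads of total excess zero can fail to be repairable. By Lemma~\ref{lem:neutral}, these are exactly the families of disjoint expensive fillings of distinct slots, placed with their heads in distinct small bins.

Such an overload is repairable if and only if its family extends. Given an extension, put each cheap filling with its head into a small bin, and a star into every large bin. Conversely, the remaining bulk equals the remaining bulk capacity, so every bin of a repair meets its bulk capacity exactly. By Lemma~\ref{lem:neutral}(b), the $2G$ large bins hold stars, which use all heavy and light items. By Lemma~\ref{lem:neutral}(c), each remaining small bin holds a head with a filling. That filling is cheap because the set fits.

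Parts (a) and (b) now follow from Lemma~\ref{lem:lift}. If there is no expensive filling, then $t$ survives $k$ deletions for every $1\le k<n$. So does $\mu\le v(M)/n=t$. Since $\mu$ also survives zero deletions, $\rho=\mu$.
\end{proof}

\subsection{The reduction from bin packing}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take an instance $I$ of \textsc{Unary Bin Packing} with $q$ bins of capacity $T$. If its numbers sum to more than $qT$, it is a no-instance. Otherwise add ones until the sum is $qT$, which does not change the answer. Regard the numbers as pieces and the bins as slots with target $T$, and set all tolls and allowances to zero.

Proposition~\ref{prop:embed} gives a valuation with $n=5q+2$, $U\le|I|^{O(1)}$, and $\rho=\mu$. Furthermore, $\mu\ge t$ exactly when $I$ is a yes-instance. The output of task (i) equals $\mu$, and so does the least bundle value in the output of task (ii). Either task therefore decides $I$. Since $n$ is linear in $q$, all three lower bounds for \textsc{Unary Bin Packing} transfer.
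\end{proof}

\begin{remark}[Only the first division is hard]
The proofs of Lemmas~\ref{lem:lift} and~\ref{lem:repair} are constructive. In the instances just built, once at least one bundle of value below $t$ has been deleted, the remaining goods can be split at threshold $t$ in polynomial time.
\end{remark}

\section{Recognizing residual self-feasibility}\label{sec:pi}

The statement $\rho\ge t$ says that for all admissible deletions there exists a suitable partition. It therefore belongs to $\Pi_2^p$. We prove the two hardness claims of Theorem~\ref{thm:pi} by reductions from $\forall\exists$\textsc{3-SAT}.

\subsection{A fixed number of agents}\label{sec:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:pi}(a)]
We construct a charged packing instance with capacities $(4,2,0,\ldots,0)$. Since $n\ge3$, at least one bin has capacity zero. Charges are vectors. We use a unit vector $\mathbf p_x$ for every variable $x$, $\mathbf q_x$ for every universal variable $x$, $\mathbf k_\ell$ for every literal $\ell$ of a universal variable, and $\mathbf c_\gamma$ for every clause $\gamma$. The items of size zero are:
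\begin{itemize}
\item for each literal $\ell$ of a universal variable $x$, a \emph{key} of charge $\mathbf k_\ell$ and a \emph{blocker} of charge $\mathbf q_x-\mathbf k_\ell$;
\item for each literal $\ell$ of any variable $x$, a \emph{selector} of charge $\mathbf p_x+\sum_{\gamma\ni\ell}\mathbf c_\gamma$, from which $\mathbf k_\ell$ is subtracted if $x$ is universal;
\item for each clause $\gamma$, two \emph{pads} of charge $\mathbf c_\gamma$.
\end{itemize}
There are three further items. Item $\alpha$ has size $1$ and charge $-\sum_x\mathbf q_x$. Item $\beta$ has size $2$ and charge $-\sum_x\mathbf p_x-3\sum_\gamma\mathbf c_\gamma$. Item $\omega$ has size $3$, and its charge makes the total charge zero. The encoded charges have polynomial binary length.

\paragraph{Neutral sets of size one or two.}
A set of size one contains $\alpha$, but neither $\beta$ nor $\omega$. It is neutral exactly when its other items are one blocker for each universal variable and the keys of the blocked literals. Declaring the blocked literals false identifies these sets with the assignments to the universal variables.

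A set of size two contains $\beta$, but neither $\alpha$ nor $\omega$. It is neutral exactly when its other items are one selector for each variable, the keys of the selected universal literals, and pads that bring each clause count to three. Suitable pads exist if and only if the selected literals satisfy every clause.

Consequently, a neutral set of size one is disjoint from some neutral set of size two if and only if its universal assignment extends to a satisfying assignment.

\paragraph{Yes-instances.}
We repair an arbitrary overload. Its remaining items form a neutral set, and the total size of all items is six.

If the bin of capacity four is overloaded, the remaining size is at most one. The bin of capacity two cannot also be overloaded, and it takes all remaining items.

Otherwise the bin of capacity four is available. If the removed size is at least two, this bin takes all remaining items. If the removed size is at most one, the overload is empty or consists of one neutral set of size one in a bin of capacity zero. Then some neutral set of size two remains. Put it into the bin of capacity two, and everything else into the bin of capacity four.

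\paragraph{No-instances.}
Take a universal assignment with no satisfying extension, and overload a bin of capacity zero with the corresponding neutral set of size one. A repair must place $\omega$ in the bin of capacity four, and hence $\beta$ in the bin of capacity two. The latter bin then holds a neutral set of size two disjoint from the removed set, which is impossible.

Thus every overload is repairable exactly in the yes-instances, and Lemma~\ref{lem:lift} completes the reduction.
\end{proof}

\subsection{Unary values}\label{sec:unary}

With polynomially bounded numbers, we cannot afford a separate coordinate for each variable. Proposition~\ref{prop:embed} removes the need for this, because it requires us to control only the fillings of individual slots.

\begin{proof}[Proof of Theorem~\ref{thm:pi}(b)]
By adding clauses $(x\vee x\vee\neg x)$ or $(x\vee\neg x\vee\neg x)$, we may assume that the two literals of each variable $x$ have the same number $d_x\ge1$ of occurrences. If there are $c$ clauses, then $\sum_xd_x=3c/2$. We construct a filling instance.

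\paragraph{Groups and marks.}
Pieces belong to \emph{groups}, numbered $1,2,\ldots$, and each piece has a nonnegative integer \emph{mark}. Each slot has a \emph{quota} and a list of at most five groups, with repetitions allowed. A piece of group $y$ with mark $a$ has weight $(1,y,y^2,y^3,y^4,y^5,a)$. The target of a slot is the sum of $(1,y,\ldots,y^5)$ over its list, followed by its quota.

By Newton's identities, a multiset of at most five numbers is determined by its cardinality and its first five power sums. Hence a filling consists of one piece for each entry of the list, taken from the listed group, with marks summing to the quota. The vectors have seven coordinates, so their codes will be polynomially bounded.

\paragraph{Wires and slots.}
A \emph{wire of strength $a\ge1$} is a group of two pieces, a \emph{marked} piece with mark $a$ and an \emph{unmarked} piece with mark zero. Each wire is listed by the two slots that it joins.

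For each literal $\ell$ of a variable $x$ and each $j\in[d_x]$, create a slot $(\ell,j)$ with quota $j$. For each clause, create a slot with quota three. Add the following wires:
\begin{itemize}
\item a \emph{central wire} of strength $d_x$ joining $(x,d_x)$ and $(\neg x,d_x)$;
\item for $1\le j<d_x$, a wire of strength $j$ joining $(\ell,j)$ and $(\ell,j+1)$;
\item for $j\in[d_x]$, a wire of strength one joining $(\ell,j)$ to the clause with the $j$-th occurrence of $\ell$.
\end{itemize}
Finally, the \emph{pool} is a group of $3c/2$ pieces with mark one and $c/2$ pieces with mark zero. Each clause slot lists the pool twice.

Every group is listed as often as it has pieces. The wires of variable $x$ have total strength $d_x^2+2d_x$, and its slots have total quota $d_x^2+d_x$. The differences sum to $3c/2$, which together with the marks in the pool equals the total quota $3c$ of the clauses. Hence the weights and the targets have the same sum.

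\paragraph{Partitions into fillings.}
Slot $(\ell,j)$ has a wire of strength $j$ leading toward the center, which is the central wire if $j=d_x$. Its other wires have total strength $j$. It therefore has exactly two fillings: it takes the marked piece of the first wire and no other marked piece, or it takes the marked pieces of precisely its other wires.

In a partition of all pieces into fillings, call a literal $\ell$ of $x$ \emph{true} if $(\ell,d_x)$ takes the marked central piece. By downward induction on $j$, all slots of a true literal use the first filling, and all slots of a false literal use the second. Thus a clause slot receives the marked piece of an occurrence exactly when that occurrence is true. The pool contributes at most two to its quota, so the clause is satisfied.

Conversely, every satisfying assignment arises in this way. A clause with $j\in\{1,2,3\}$ true occurrences takes $3-j$ ones and $j-1$ zeros from the pool. Every assignment has exactly $3c/2$ true occurrences, so the pool is used exactly.

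\paragraph{Tolls.}
For each universal variable $x$, give toll one to its marked central piece and allowance one to slot $(\neg x,d_x)$. All other tolls and allowances are zero. There is then exactly one expensive filling for each universal $x$, namely the filling of $(x,d_x)$ that makes $x$ true. There are no others, and these fillings are pairwise disjoint.

A family of expensive fillings is thus a set $S$ of universal variables. In any extension, the variables in $S$ are true, and the other universal variables are false because their fillings must be cheap. The family therefore extends if and only if this universal assignment extends to a satisfying assignment. Proposition~\ref{prop:embed}(b) now gives a valuation with polynomially bounded values for which $\rho\ge t$ exactly in the yes-instances.
\end{proof}

\subsection{Consequences and scope}

\begin{corollary}[Verifying an allocation]\label{cor:verify}
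For nonnegative integer additive valuations, deciding whether a given allocation gives every agent her RMMS is $\Sigma_2^p$-complete in both settings of Theorem~\ref{thm:pi}.
\end{corollary}

\begin{proof}
Bundle values are integers, so a threshold is residual self-feasible exactly when its ceiling is. Hence RMMS is an integer, and agent $i$ receives her RMMS exactly when $v_i(A_i)+1$ is not residual self-feasible for her. This gives membership in $\Sigma_2^p$.

Both reductions contain an explicit neutral set whose size exceeds the capacity of some bin by exactly one. In Section~\ref{sec:fixed} it is any neutral set of size one. In Section~\ref{sec:unary} it is any head with an expensive filling. By~\eqref{eq:regular}, this yields a bundle of value $t-1$. Give that bundle to an agent with valuation $v$, and give the other goods to $n-1$ agents with zero valuations. The allocation is RMMS if and only if $\rho<t$.
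\end{proof}

\begin{remark}[The remaining settings]\label{rem:sharp}
For $n=2$, deleting a bundle of value below $\mu$ leaves value above $\mu$. Hence $\rho=\mu$, and the threshold problem is in NP.

For fixed $n$ and unary values, the threshold problem is in coNP. A failure is certified by the deleted bundles, and the MMS of the remainder can be computed in polynomial time by the standard dynamic program over load vectors. Thus in either setting, $\Pi_2^p$-hardness would imply $\mathrm{NP}=\mathrm{coNP}$. This is narrower than the sentence following Theorem~\ref{thm:pi}: what we prove about combining the two restrictions is the consequence $\mathrm{NP}=\mathrm{coNP}$, and we do not prove the consequence $\mathrm P=\mathrm{NP}$ stated there. No theorem depends on that sentence.
\end{remark}

\section{Conclusion}

For integer additive valuations and an unbounded number of agents, the interval from MXS to RMMS contains a number computable in pseudopolynomial time. The interval from RMMS to MMS contains none unless $\mathrm P=\mathrm{NP}$. In the worst case, the robustness in the definition of RMMS does not make the required partition easier to find: bin packing embeds into instances with $\RMMS=\MMS$, with a number of agents linear in the number of bins. Recognizing that robustness is $\Pi_2^p$-complete.

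Three questions remain. The factor $\log n$ in Theorem~\ref{thm:upper} is inherited from the bound of~\cite{JKMS13}, and any improvement of that exponent transfers through our reduction. It would be interesting to know the exact exponent, and in particular whether RMMS allocations can be found in time $U^{cn}\poly(n,m,U)$ for some $c<1$. Next, the strong EEFX share of~\cite{AFMMR26} lies between MXS and RMMS, and we do not know whether a residual self-feasible threshold that dominates it can be computed in pseudopolynomial time. Finally, we have not determined whether the value of RMMS can be computed in pseudopolynomial time for a fixed number $n\ge3$ of agents.

\end{document}
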